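\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{bound}{Bound}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gaff}{\Gamma_{\mathrm{aff}}}
\newcommand{\Gcon}{\Gamma_{\mathrm{con}}}
\newcommand{\hp}{h_{\mathrm{p}}}
\newcommand{\hd}{h_{\mathrm{d}}}

\title{A Direct Proof of the Explicit Hoffman Bounds for\\ Sparse Polyhedral Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

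\maketitle

\begin{abstract}
A Hoffman constant converts the residual of a polyhedral system into a bound on the error. Chaudhry, Monod and Yano recently estimated this constant for the optimality system of $\ell_1$-regularized least squares on a fixed active set. They split it into three components and then bounded the affine component from above and from below by separate arguments. We give a direct proof. Under their hypotheses the inequality constraints can be discarded, so no splitting is needed. The error then has a primal part and a dual part, each a linear function of the residual whose norm is known exactly. This gives both bounds at once, and it covers the elastic net and the adaptive penalties. It also shows that the upper bound is accurate to the sharp factor $\sqrt2$, in place of $\sqrt3$. Finally, we obtain their theorem on the optimal elastic net hyperparameters from a single substitution.
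\end{abstract}

\section{Introduction}

A point that nearly satisfies a consistent system of linear equations and inequalities lies near an exact solution~\citep{hoffman}. The best constant in this statement is the Hoffman constant of the system. It enters convergence rates, stopping rules and stability estimates, but the general formulas for it involve a maximum over many subsystems and are hard to evaluate.

For the Karush--Kuhn--Tucker (KKT) system of the LASSO on a fixed active set, \citet{cmy} showed that three quantities control the constant: the curvature on the active set, the regularization parameter, and the interaction between active and inactive features. We refer to their paper as CMY. Its main result is the dimension-free spectral estimate (CMY, Bounds~2 and~3), together with the reduction that carries the upper estimate from the KKT equations to the full system (CMY, Propositions~1--3). The two statements that CMY label as theorems are applications. Their Theorem~1 selects the elastic net hyperparameters, and their Theorem~2 extends the upper estimate to the adaptive LASSO.

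In this paper, we prove the main result and both theorems from the definitions. The argument is simpler in three places.
\begin{enumerate}
\item[(i)] \emph{The reduction.} CMY introduce a linear regularity constant, prove an intersection inequality, compute the Hoffman constant of a box, and evaluate the regularity constant. We replace these steps by one observation: the inequalities do not change the solution set, and they can only increase the residual.
\item[(ii)] \emph{The spectral estimate.} CMY estimate the three blocks of an inverse matrix, using the triangle and Cauchy--Schwarz inequalities for the upper bound and test vectors for the lower bound. We compute the norms of its two block rows exactly, and both bounds follow from the same identity.
\item[(iii)] \emph{The hyperparameters.} CMY differentiate a quotient, solve a quadratic, select a root, compare it with a crossing point, and appeal to convexity. We take the reciprocal of the objective and shift the variable, after which the optimum and its phase transition can be read off.
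\end{enumerate}
The original argument for (ii) is already short, so most of the saving is in (i) and (iii). No hypothesis is added, and the conclusions of (i) and (ii) become sharper.

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:structured} removes the inequality constraints, and Section~\ref{sec:geometry} proves the main result. Section~\ref{sec:applications} derives the two applications, and Section~\ref{sec:discussion} discusses the scope of the argument.

\section{Background and Related Work}
\label{sec:background}

\subsection{Sparse Polyhedral Regularizers}

Let $A\in\R^{n\times d}$ be a design matrix and $y\in\R^n$ a target, and write $G:=\frac1nA^\top A$ and $u:=\frac1nA^\top y$. One objective contains all the estimators that we need.

\begin{problem}[The adaptive elastic net; \citet{zouzhang}]
\label{prob:aen}
Given $\lambda_1>0$, $\lambda_2\ge0$ and weights $w_j\ge0$, minimize over $\beta\in\R^d$
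\[
\frac1{2n}\|A\beta-y\|_2^2+\lambda_1\sum_{j=1}^d w_j|\beta_j|+\frac{\lambda_2}{2}\|\beta\|_2^2 .
\]
\end{problem}

Unit weights give the elastic net~\citep{zouhastie}, the choice $\lambda_2=0$ gives the adaptive LASSO~\citep{zou}, and the two together give the LASSO~\citep{tibshirani}.

\subsection{Global and Restricted Hoffman Constants}

The residual $\Res(z,\mathcal X)$ of a system defining a polyhedron $\mathcal X$ is the norm of its vector of violations at $z$. Equations $Mz=b$ contribute $Mz-b$, and inequalities $Nz\le e$ contribute the positive part $[Nz-e]_+$. As in CMY, the residuals of stacked systems are combined by an $\ell_p$ norm. In particular, the residual of a stacked system is at least that of each of its parts.

\begin{definition}[Hoffman constants; \citet{hoffman,cmytraj}]
For a nonempty polyhedron $\mathcal X\subseteq\R^d$ with a given defining system, and a set $\cK\subseteq\R^d$, let $H_\cK(\mathcal X)$ be the least $H\ge0$ such that
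\[
\dist(z,\mathcal X)\le H\Res(z,\mathcal X)\qquad\text{for all }z\in\cK .
\]
We write $H(\mathcal X)$ when $\cK=\R^d$. Clearly $H_\cK(\mathcal X)\le H(\mathcal X)$.
\end{definition}

General characterizations of Hoffman constants are given by \citet{pena} and, for a fixed right-hand side as here, by \citet{camacho}. The closest work is CMY. The bounds and the hyperparameter formula are due to them, and theirs is the only earlier proof that we know.

Our tools are standard. Solving the KKT equations first for the active coefficients and then for the inactive subgradient is the calculation behind the support recovery certificates of \citet{fuchs} and \citet{wainwright}. CMY use the same block inverse. Comparing the norm of a partitioned matrix with the norms of its parts is also classical. Indeed, the upper bound of CMY for the equations is an instance of the inequality $\|X\|_2^2\le\sum_{i,j}\|X_{ij}\|_2^2$ for the spectral norm~\citep{bhatia}. None of these results is assumed below.

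\section{Hoffman Bounds for Structured Systems}
\label{sec:structured}

In this section the norms are arbitrary. Let $\Gamma:=\Gaff\cap\Gcon$ be defined by stacking the equations of $\Gaff:=\{z:Mz=b\}$ and the inequalities of a polyhedron $\Gcon$.

\begin{proposition}[Discarding the inequalities]
\label{prop:discard}
If $Mz=b$ has exactly one solution $\bar z$ and $\Gamma\neq\emptyset$, then $H_\cK(\Gamma)\le H_\cK(\Gaff)$ for every $\cK\subseteq\R^d$.
\end{proposition}

\begin{proof}
Both $\Gamma$ and $\Gaff$ equal $\{\bar z\}$, and $\Res(z,\Gamma)\ge\Res(z,\Gaff)$ for all $z$.
\end{proof}

CMY obtain $H_\cK(\Gamma)\le\max(H_\cK(\Gaff),1)$, for a box $\Gcon$ and a shared absolute norm. Proposition~\ref{prop:discard} removes the maximum and both restrictions. The equality $\Gamma=\Gaff$ appears in their Proposition~3, where it serves to evaluate the regularity constant.

We add two remarks, neither of which is needed for the main proof. First, nothing is lost when $\bar z$ is interior to $\Gcon$. The two residuals then agree near $\bar z$, and the ratio $\|z-\bar z\|/\|M(z-\bar z)\|$ is constant along rays from $\bar z$. Hence $H(\Gamma)=H(\Gaff)$. This is a simple case of the scaling argument of \citet{camacho}.

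Second, CMY also state their decomposition without uniqueness, in terms of an unevaluated constant. For completeness, here is their argument in brief. Suppose that $\Gamma\ne\emptyset$ and that $\dist(z,\Gamma)\le\tau\max(\dist(z,\Gaff),\dist(z,\Gcon))$ on $\cK$. For either constituent $C$ and $z\in\cK$ we have $\dist(z,C)\le H_\cK(C)\Res(z,\Gamma)$, so
\[
H_\cK(\Gamma)\le\tau\max\bigl(H_\cK(\Gaff),H_\cK(\Gcon)\bigr).
\]
The same line applies to any two polyhedra. If $\Gcon$ is a box, then reaching it requires moving each coordinate by at least its violation, and clipping moves it by exactly that amount. In a shared absolute, hence monotone, norm the distance therefore equals the residual, and $H_\cK(\Gcon)=1$ unless $\cK\subseteq\Gcon$.

\section{The Geometry of the KKT System}
\label{sec:geometry}

From now on $\|\cdot\|$ is the Euclidean norm on vectors and the spectral norm on matrices.

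\subsection{The Local System and Its Assumptions}

Fix an active set $\cA\subseteq\{1,\dots,d\}$ and signs $\sigma\in\{\pm1\}^{\cA}$. We take $\cA$ and $\cA^c$ to be nonempty; otherwise the terms of the empty block are deleted throughout. Write $W:=\diag(w)$, with diagonal blocks $W_\cA$ and $W_{\cA^c}$, and put $Q:=G_{\cA\cA}+\lambda_2I$.

A vector $\beta$ solves Problem~\ref{prob:aen} exactly when $(G+\lambda_2I)\beta+\lambda_1Wg=u$ for some $g\in\partial\|\beta\|_1$. Setting $\beta_{\cA^c}=0$ and $g_\cA=\sigma$ leaves the unknown $z=(\beta_\cA,g_{\cA^c})\in\R^d$ and the equations
\begin{equation}
\label{eq:kkt}
Mz=b,\qquad
M:=\begin{pmatrix}Q&0\\ G_{\cA^c\cA}&\lambda_1W_{\cA^c}\end{pmatrix},\qquad
b:=\begin{pmatrix}u_\cA-\lambda_1W_\cA\sigma\\ u_{\cA^c}\end{pmatrix}.
\end{equation}
These define $\Gaff$. The set $\Gcon$ is given by $\sigma_j\beta_j\ge0$ for $j\in\cA$ and $-1\le g_j\le1$ for $j\in\cA^c$. The restriction of $\beta$ to the active subspace $\mathcal S_\cA$ is built into the coordinates $z$. Thus $H(\Gaff)$ is the constant that CMY denote by $H^{2,2}_{\mathcal S_\cA}(\Gamma_{\mathrm{aff},\cA})$.

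\begin{assumption}[Invertible diagonal blocks]
\label{ass:inv}
The matrix $Q$ is invertible, and $w_j>0$ for all $j\in\cA^c$.
\end{assumption}

The first condition always holds when $\lambda_2>0$. When $\lambda_2=0$, it says that the active columns of $A$ are linearly independent, which follows from the general position and sparsity assumptions of CMY.

\subsection{A Two-Sided Spectral Bound}

\begin{theorem}[Primal and dual contributions]
\label{thm:main}
Under Assumption~\ref{ass:inv}, put $T:=G_{\cA^c\cA}Q^{-1}$ and $D:=(\lambda_1W_{\cA^c})^{-1}$, and define
\[
\hp:=\|Q^{-1}\|,\qquad \hd:=\|D(I+TT^\top)D\|^{1/2}.
\]
Then
\begin{equation}
\label{eq:main}
\max(\hp,\hd)\le H(\Gaff)\le\sqrt{\hp^2+\hd^2}.
\end{equation}
If $\Gamma\neq\emptyset$, the upper bound also holds for $H_\cK(\Gamma)$, for every $\cK\subseteq\R^d$.
\end{theorem}

\begin{proof}
The matrix $M$ is invertible, so $\Gaff$ is a point $\bar z$, and the residual vector $r=(r_1,r_2)=M(z-\bar z)$ takes every value in $\R^d$. Solving the two block rows in turn gives $z-\bar z=(Pr,Rr)$, where
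\[
Pr:=Q^{-1}r_1,\qquad Rr:=D(r_2-Tr_1).
\]
Here $\|P\|=\hp$, and $\|R\|=\hd$ because $RR^\top=D(I+TT^\top)D$. Hence
\[
H(\Gaff)^2=\max_{\|r\|=1}\bigl(\|Pr\|^2+\|Rr\|^2\bigr)
\]
is at least each of $\hp^2$ and $\hd^2$, and at most their sum. The last claim follows from Proposition~\ref{prop:discard}.
\end{proof}

\subsection{The Dimension-Free Bound for the LASSO}

The main result of CMY is the case of unit weights and $\lambda_2=0$.

\begin{bound}[The LASSO; CMY, Bounds 2 and 3]
\label{bound:lasso}
Consider the LASSO with parameter $\lambda>0$ and with $G_{\cA\cA}$ invertible, so that $T=G_{\cA^c\cA}G_{\cA\cA}^{-1}$. Let
\[
m:=\max\left(\|G_{\cA\cA}^{-1}\|,\ \frac1\lambda,\ \frac{\|T\|}{\lambda}\right),
\qquad
U:=\sqrt{\|G_{\cA\cA}^{-1}\|^2+\frac{1+\|T\|^2}{\lambda^2}} .
\]
Then $m\le H(\Gaff)\le U\le\sqrt3\,m$. If $\Gamma\ne\emptyset$, then $H_\cK(\Gamma)\le U$ for every $\cK$.
\end{bound}

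\begin{proof}
Since $D=I/\lambda$, we have $\hd^2=(1+\|T\|^2)/\lambda^2$. Thus $m\le\max(\hp,\hd)$ and $\hp^2+\hd^2=U^2\le3m^2$, and Theorem~\ref{thm:main} applies.
\end{proof}

The two sides of \eqref{eq:main} differ by a factor of at most $\sqrt2$, so we also obtain
\[
U\le\sqrt2\,H(\Gaff).
\]
This improves the factor $\sqrt3$ given by CMY. It is best possible: for $G=I$ and $\lambda=1$ we have $M=I$, $H(\Gaff)=1$ and $U=\sqrt2$.

\section{Applications to Other Regularizers}
\label{sec:applications}

\subsection{Adaptive Weights and the Ridge Penalty}

\begin{bound}[Weighted penalties]
\label{bound:weighted}
Under Assumption~\ref{ass:inv},
\[
H(\Gaff)\le\sqrt{\|Q^{-1}\|^2+\frac1{\lambda_1^2}\max_{j\in\cA^c}\frac1{w_j^2}
+\frac1{\lambda_1^2}\|W_{\cA^c}^{-1}G_{\cA^c\cA}Q^{-1}\|^2}.
\]
\end{bound}

\begin{proof}
In Theorem~\ref{thm:main}, $\hd^2=\|D^2+(DT)(DT)^\top\|\le\|D\|^2+\|DT\|^2$.
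\end{proof}

For $\lambda_2=0$ this is Theorem~2 of CMY. For $\lambda_2>0$, submultiplicativity and $\|Q^{-1}\|\le1/\lambda_2$ turn it into their bounds for the elastic net and the adaptive elastic net, on active sets of any size. In particular, for unit weights and $c:=\|G_{\cA^c\cA}\|$,
\begin{equation}
\label{eq:en}
H(\Gaff)\le\sqrt{\frac1{\lambda_2^2}+\frac1{\lambda_1^2}\left(1+\frac{c^2}{\lambda_2^2}\right)}.
\end{equation}

\subsection{Hyperparameter Selection for the Elastic Net}

Holding $c$ fixed, CMY replace the right side of \eqref{eq:en} by the envelope
\[
\cE(\lambda_1,\lambda_2):=\max\left(\frac1{\lambda_2},\ \frac1{\lambda_1}\Bigl(1+\frac c{\lambda_2}\Bigr)\right).
\]
They minimize it under a total budget $\Lambda$ and a statistical floor $\lambda_{\mathrm{stat}}$ on the $\ell_1$ penalty.

\begin{theorem}[Constrained optimum of the envelope; CMY, Theorem 1]
\label{thm:envelope}
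Let $c\ge0$ and $0<\lambda_{\mathrm{stat}}<\Lambda$. Among $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=\Lambda$, the envelope has a unique minimizer, at which $\lambda_1$ equals
\[
\lambda_1^{\mathrm{unc}}=
\begin{cases}
(\Lambda+c)/2,& c\le\Lambda/3,\\[2pt]
\Lambda+c-\sqrt{c(\Lambda+c)},& c>\Lambda/3.
\end{cases}
\]
Under the further constraint $\lambda_1\ge\lambda_{\mathrm{stat}}$, the unique minimizer is $\lambda_1^*=\max(\lambda_1^{\mathrm{unc}},\lambda_{\mathrm{stat}})$, $\lambda_2^*=\Lambda-\lambda_1^*$.
\end{theorem}

\begin{proof}
Put $L:=\Lambda+c$ and $t:=\lambda_2+c=L-\lambda_1$, so that $t$ ranges over $(c,L)$. Then
\[
\frac1{\cE}=(t-c)\min\Bigl(1,\frac{L-t}{t}\Bigr)=
\begin{cases}
t-c,& t\le L/2,\\[2pt]
L+c-t-cL/t,& t\ge L/2.
\end{cases}
\]
The two branches have slopes $1$ and $cL/t^2-1$. Hence $1/\cE$ increases strictly up to
\[
t^*:=\max\bigl(L/2,\sqrt{cL}\bigr)
\]
and decreases strictly after it. Since $0\le c<L$, the point $t^*$ lies in $(c,L)$. Thus $\lambda_1^{\mathrm{unc}}=L-t^*$, and $t^*=L/2$ exactly when $4c\le L$, that is, when $c\le\Lambda/3$. The floor reads $t\le L-\lambda_{\mathrm{stat}}$, so the constrained optimum is at $t=\min(t^*,L-\lambda_{\mathrm{stat}})$.
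\end{proof}

\section{Discussion}
\label{sec:discussion}

On a fixed active set with invertible diagonal blocks, the KKT equations already determine the solution. The explicit Hoffman bounds therefore reduce to the norms of two linear maps, which send the residual to the primal error and to the dual error. The regularization and interaction terms of CMY both belong to the dual map. Keeping them together is what gives the two bounds at once and the factor $\sqrt2$.

As in CMY, the lower bound concerns the equations. By the first remark of Section~\ref{sec:structured}, it also holds for the full system when every sign and box inequality is strict at the solution. We have not revisited the further results of CMY, such as those on restricted eigenvalues, restricted isometry and incoherence. Where these use the spectral estimate, Bound~\ref{bound:lasso} supplies it unchanged.

Two questions lie beyond the present argument.
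\begin{itemize}
\item \textbf{Singular active blocks.} If $Q$ is singular, the inequalities can change the solution set and cannot be discarded. CMY pose the problem of finding explicit bounds in this case, and we do not address it.
\item \textbf{Degenerate solutions.} If some inequalities are tight at the solution, the upper bound still holds. It would be useful to determine, in terms of the design, how far the tight constraints can lower $H(\Gamma)$ below $H(\Gaff)$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Bhatia and Kittaneh(1990)]{bhatia}
R.~Bhatia and F.~Kittaneh.
Norm inequalities for partitioned operators and an application.
\emph{Mathematische Annalen}, 287:719--726, 1990.

\bibitem[Camacho et~al.(2022)]{camacho}
J.~Camacho, M.~J. C\'anovas, and J.~Parra.
From calmness to Hoffman constants for linear semi-infinite inequality systems.
\emph{SIAM Journal on Optimization}, 32(4):2859--2878, 2022.

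\bibitem[Chaudhry et~al.(2026a)]{cmy}
F.~Chaudhry, A.~Monod, and K.~Yano.
Explicit bounds on Hoffman constants for sparse polyhedral regularizers.
arXiv:2610.15241, 2026a.

\bibitem[Chaudhry et~al.(2026b)]{cmytraj}
F.~Chaudhry, A.~Monod, and K.~Yano.
Trajectory-restricted optimization conditions and geometry-aware linear convergence.
arXiv:2604.17067, 2026b.

\bibitem[Fuchs(2004)]{fuchs}
J.-J. Fuchs.
On sparse representations in arbitrary redundant bases.
\emph{IEEE Transactions on Information Theory}, 50(6):1341--1344, 2004.

\bibitem[Hoffman(1952)]{hoffman}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.

\bibitem[Pe\~na et~al.(2021)]{pena}
J.~Pe\~na, J.~C. Vera, and L.~F. Zuluaga.
New characterizations of Hoffman constants for systems of linear constraints.
\emph{Mathematical Programming}, 187:79--109, 2021.

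\bibitem[Tibshirani(1996)]{tibshirani}
R.~Tibshirani.
Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society, Series B}, 58(1):267--288, 1996.

\bibitem[Wainwright(2009)]{wainwright}
M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Transactions on Information Theory}, 55(5):2183--2202, 2009.

\bibitem[Zou(2006)]{zou}
H.~Zou.
The adaptive lasso and its oracle properties.
\emph{Journal of the American Statistical Association}, 101(476):1418--1429, 2006.

\bibitem[Zou and Hastie(2005)]{zouhastie}
H.~Zou and T.~Hastie.
Regularization and variable selection via the elastic net.
\emph{Journal of the Royal Statistical Society, Series B}, 67(2):301--320, 2005.

\bibitem[Zou and Zhang(2009)]{zouzhang}
H.~Zou and H.~H. Zhang.
On the adaptive elastic-net with a diverging number of parameters.
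\emph{The Annals of Statistics}, 37(4):1733--1751, 2009.

\end{thebibliography}

\end{document}
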